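# Coupling-based Invertible Neural Networks Represent Homeomorphisms Exactly, Two Coordinates at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invertible neural networks based on coupling flows (CF-INNs) are known to approximate diffeomorphisms. For networks that need not be invertible, much more is true: by the Kolmogorov–Arnold theorem, a fixed number of functions of at most two variables represent any continuous function exactly. We ask whether this remains true when every layer must be invertible and no coordinates may be added. The answer depends on the dimension $d$. If $d=3$ or $d\ge5$, every orientation-preserving homeomorphism of $\mathbb R^d$ equals, on any compact set, a composition of $O(d^{10})$ coupling layers, each of which reads two coordinates and changes one. The target needs no regularity, and the depth does not depend on it. If $d=2$ or $d=4$, no finite depth suffices. This settles the invertible form of Hilbert's thirteenth problem for continuous maps. As corollaries, one fixed transformer can serve all targets, and normalizing flows of fixed depth can realize even singular distributions exactly.

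## 1 Introduction

A coupling layer changes some coordinates of its input in a way that depends on the remaining ones, which makes it easy to invert. Compositions of such layers, called CF-INNs, underlie many normalizing flows [1, 2]. Teshima et al. [3] showed that CF-INNs approximate a large class of diffeomorphisms. They decompose the target into maps that change a single coordinate and then approximate each factor. Later work added control of derivatives [4, 5], and bounded the depth for linear targets [6] and for planar targets with bounded derivatives [7]. In the general results, the representation is approximate, the depth depends on the target, and each layer reads all the coordinates.

Without invertibility, all three restrictions can be removed. Answering the continuous form of Hilbert's thirteenth problem, Arnold [8] and Kolmogorov [9] wrote every continuous function on a cube as a superposition of a fixed number of continuous functions of at most two variables. Their circuits copy the input, widen it, and discard intermediate values, none of which an invertible network can do. This leads to the following question: *is every homeomorphism of $\mathbb R^d$, on compact sets, a composition of homeomorphisms that involve only two coordinates?*

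We show that the answer is yes if and only if $d\neq4$. For $d=3$ and $d\ge5$, the factors can be coupling layers, and their number is bounded by a polynomial in $d$.

There are two difficulties. (1) Kolmogorov's proof adds up infinitely many corrections inside a fixed set of functions. Corrections to an invertible map are composed, and those belonging to different layers do not commute. (2) Approximation at a fixed depth does not give representation at that depth, because the layers of the approximating networks may degenerate. We address both by showing that any network of a suitable architecture can be perturbed slightly so as to come arbitrarily close to every map in some open set of homeomorphisms. A Baire category argument then gives exact representation.

**Our contributions.**

1. For $d\notin\{2,4\}$, we represent every orientation-preserving homeomorphism exactly on compact sets by $O(d^{10})$ coupling layers of two variables, without padding (Theorem 1).
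2. We show that the restriction on $d$ is necessary, even if the depth is unbounded and layers may read all coordinates (Theorem 2).
3. We deduce that only functions of one variable need to depend on the target (Corollary 1), and we obtain an exact form of distributional universality (Corollary 2).

## 2 Preliminary and goal

We fix $d\ge2$ and write $[d]=\{1,\dots,d\}$. "Smooth" means $C^\infty$. The support of a homeomorphism is the closure of the set of points that it moves. In bounds on numbers of layers, the constants in $O(\cdot)$ are absolute.

### 2.1 Coupling layers

**Single-coordinate maps.** A *single-coordinate map along $i$* is a homeomorphism of $\mathbb R^d$ that replaces $x_i$ by $u(x)$, where $u$ is strictly increasing in $x_i$, and keeps the other coordinates. We write it as $x_i\mapsto u(x)$ and denote the other coordinates by $x'$.

**Activations.** If $u$ depends only on $x_i$, we call the map an *activation* and identify it with a homeomorphism of $\mathbb R$. A composition of activations is called *coordinate-wise*.

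**Definition 1 (Bivariate coupling flows).** A *bivariate coupling flow* (BCF) is a single-coordinate map $x_i\mapsto u(x_j,x_i)$ with $j\ne i$.

Up to a permutation of the coordinates, a BCF is a coupling flow in the sense of [3] whose conditioner reads one coordinate. Activations and the *additions* $x_i\mapsto x_i\pm x_j$ are BCFs. We use one further type. Let $\mathcal V$ be the set of $1$-periodic, $\frac12$-Lipschitz functions $\mathbb R\to[-1,1]$. A *gate* is a BCF
$$x_i\mapsto x_i+v(x_j,x_i),\qquad v\text{ continuous},\quad v(a,\cdot)\in\mathcal V\text{ for all }a .$$

### 2.2 Goal: exact universality

**Definition 2 (Target class).** Let $\mathcal D^0$ be the set of continuous injections $f:U_f\to\mathbb R^d$ whose domain $U_f\subset\mathbb R^d$ is open and homeomorphic to $\mathbb R^d$. Let $\mathcal D^0_+$ consist of the orientation-preserving ones.

The class $\mathcal D^0$ contains all homeomorphisms of $\mathbb R^d$, as well as the class $\mathcal D^2$ of $C^2$-diffeomorphisms studied in [3].

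**Definition 3 (Exact universality).** A set $\mathcal M$ of maps is *exactly universal* for a class $\mathcal F$ if, for every $f\in\mathcal F$ and every compact $K\subset U_f$, some $g\in\mathcal M$ equals $f$ on $K$.

Exact universality implies the sup- and $L^p$-universality of [3]. Our goal is to determine when compositions of BCFs are exactly universal for $\mathcal D_+^0$. A target that reverses orientation requires one additional reflection.

## 3 Main results

### 3.1 First main result: Exact universality at a fixed depth

**Theorem 1 (Invertible superposition theorem).** *Let $d=3$ or $d\ge5$. There is $N(d)=O(d^{10})$ with the following property. For every $f\in\mathcal D^0_+$ and every compact $K\subset U_f$, there are BCFs $g_1,\dots,g_{N(d)}$ such that*
$$f(x)=g_{N(d)}\circ\cdots\circ g_1(x)\qquad\text{for all }x\in K .$$
*Each $g_n$ is an activation, an addition, or a gate.*

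Since gates are uniformly bi-Lipschitz in the coordinate that they change, all of them can be drawn from one finite-dimensional family.

**Corollary 1 (A universal transformer).** *There is a continuous function $\tau:\mathbb R\times\mathbb R^3\to\mathbb R$, independent of $d$, $f$ and $K$, such that the gates in Theorem 1 can be taken of the form $x_i\mapsto\tau(x_i,\theta(x_j))$ with $\theta:\mathbb R\to\mathbb R^3$ continuous.*

Thus, as in Kolmogorov's theorem, the functions that depend on the target are all univariate. Combining Theorem 1 with the Oxtoby–Ulam theorem [10] gives a statement about normalizing flows.

**Corollary 2 (Exact distributional universality).** *Let $d=3$ or $d\ge5$. Let $\mu,\nu$ be Borel probability measures on $[0,1]^d$ that have no atoms, have full support, and vanish on the boundary. Then $g_*\mu=\nu$ for a composition $g$ of $N(d)$ BCFs.*

### 3.2 Second main result: The exceptional dimensions

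A *planar map* is a homeomorphism of $\mathbb R^d$ that applies a homeomorphism of $\mathbb R^2$ to two coordinates and keeps the others. Every BCF is planar.

**Theorem 2 (Characterization of the dimensions).** *The following are equivalent.*

(A) *$d\notin\{2,4\}$.*

(B) *For some $N$, the compositions of $N$ BCFs are exactly universal for $\mathcal D^0_+$.*

(C) *The finite compositions of single-coordinate maps and invertible affine maps are exactly universal for $\mathcal D^0_+$.*

*Moreover, the finite compositions of planar maps are exactly universal for $\mathcal D^0$ if and only if $d\ne4$.*

Table 1 compares Theorem 1 with earlier results.

**Table 1.** Representation results for coupling layers without padding.

| Result | Targets | Coordinates per layer | Depth | Representation |
|---|---|---|---|---|
| [3], decomposition | $C^2$-diffeomorphisms | $d$ | depends on target | exact |
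| [3, 4], flow models | diffeomorphisms | $d$ | not bounded | approximate |
| [6] | linear maps | $d$ | constant | exact |
| [7] | $C^2$-diffeomorphisms of the square | $d=2$ | depends on derivative bounds | approximate |
| Theorem 1 | homeomorphisms, $d\ne2,4$ | $2$ | $O(d^{10})$ | exact |

## 4 Proof outline

Complete proofs are in Appendices A–F.

### 4.1 Proof outline for Theorem 1

The *size* of a single-coordinate map $x_i\mapsto x_i+v(x)$ is $\max_{0\le k\le2}\sup|\partial_i^kv|$, where these derivatives are required to exist and be continuous. The size places no bound on how fast $v$ varies with $x'$.

*From small layers to BCFs.* Kolmogorov's iteration can be adapted to compositions when the size is small (Appendix E).

**Theorem 3.** *There is an absolute constant $\varepsilon_0\in(0,\frac12)$ with the following property. Let $x_i\mapsto x_i+v(x)$ have size less than $\varepsilon_0$, with $v$ $1$-periodic in $x_i$. On any compact set, this map and its inverse each equal a composition of $O(d^2)$ activations, additions and gates.*

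We call a single-coordinate map of size less than $\varepsilon_0$ *mild*. A *word* is a finite sequence of mild maps and activations, called its *letters*. Its *pattern* records the type and the direction of each letter. It remains to represent homeomorphisms by words of a fixed pattern.

*Approximation in a small cube.* We first bound the number of factors in the decomposition of [3] (Appendix B).

**Proposition 1.** *Let $d\ge3$. On any compact set, an orientation-preserving smooth diffeomorphism of $\mathbb R^d$ equals a composition of $O(d^5)$ smooth single-coordinate maps.*

These factors are far from mild. In a small cube, however, a rapidly oscillating mild map converts a microscopic motion along one axis into a visible motion along another. This yields the following (Appendix C).

**Proposition 2.** *Let $d=3$ or $d\ge5$. There is a pattern of length $O(d^7)$ such that, for all $R,\eta>0$, some $r\in(0,R)$ has the following property. Every homeomorphism supported in $(-r,r)^d$ is a uniform limit of compositions of words of this pattern in which*

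- *the mild letters have size less than $\eta$ and are supported in $(-R,R)^d$;*
- *the activations are supported in $(-R,R)$ and tend uniformly to the identity.*

*From small cubes to an open set of targets.* We now work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The periodic mild maps along $i$ form an open ball in a separable Banach space, with the size as norm. The activations along $i$ form the group of orientation-preserving circle homeomorphisms. Hence the words of a given pattern form a Polish space $\mathcal W$ in which smooth words are dense. Composition is a continuous map $\Pi:\mathcal W\to\operatorname{Homeo}(\mathbb T^d)$, where the target has the uniform topology.

**Proposition 3.** *Let $d=3$ or $d\ge5$. There is a pattern of length $O(d^8)$ such that the closure of $\Pi(\mathcal U)$ has nonempty interior for every nonempty open $\mathcal U\subset\mathcal W$.*

This is the central step (Appendix D). A word of this pattern consists of $d+1$ blocks. After a small perturbation, each block acts coordinate-wise near finitely many points, and there Proposition 2 lets it absorb an arbitrary correction. We choose the activations between the blocks so that every input passes close to one of these points in some block. Any sufficiently small correction can then be divided among the blocks.

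*From approximation to equality.* By Proposition 3, $\Pi(\mathcal W)$ is not meager. By Pettis's theorem, $\Pi(\mathcal W)^{-1}\Pi(\mathcal W)$ contains a neighborhood of the identity. Rescaling puts any compactly supported homeomorphism into this neighborhood (Appendix F).

### 4.2 Proof outline for Theorem 2

In the plane, a single-coordinate map turns every chord by less than $\pi$, so a finite composition cannot create an infinite spiral. In dimension four, all the layers under consideration are limits of diffeomorphisms, whereas a homeomorphism onto an exotic open subset of $\mathbb R^4$ is not.

## 5 Related work and discussions

### 5.1 Representation power of invertible neural networks

The closest result is the decomposition of Teshima et al. [3]. It requires a smooth target, and each of its factors contains a function of $d$ variables. We use their factorization of maps close to the identity. Lemma 7 below also adapts their idea of moving pieces apart so that one univariate function can act on each piece separately. Homeomorphisms are easier to represent after padding the input with zeros [11], but the network then acts on a larger space.

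### 5.2 Superpositions and groups of homeomorphisms

Single-coordinate maps are classically called *axial*, and questions about their compositions go back to Ulam [12]. Eggleston [13] found homeomorphisms of the plane that are not finite compositions of them. The failure of smooth approximation in dimension four is also known [14]. The new part of Theorem 2 is therefore its positive direction. Vaserstein's bounded factorization of matrix-valued functions [15] is a linear analogue of Proposition 1.

Several classical ideas enter the proofs. Kahane [16] used Baire category to prove Kolmogorov's theorem. Lemma 6 uses Anderson's infinite-product trick [17], in the spirit of the boundedness arguments in [18]. Lemma 5 adapts the braiding of knots due to Alexander [19] and Morton [20]. The compression onto skeleta in Appendix D is inspired by Stallings's engulfing argument [21].

### 5.3 Scope of the results

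Like Kolmogorov's theorem, Theorem 1 concerns representation and gives no training procedure. Its layers are continuous but generally not differentiable, so it does not provide a tractable likelihood. We have not optimized the exponent $10$. Our theorem corresponds to Arnold's reduction to two variables. We do not know whether the gates can be dispensed with, leaving only activations and additions as in Kolmogorov's final form.

## 6 Conclusion

Outside dimensions two and four, a CF-INN of fixed depth whose layers involve two coordinates each represents every orientation-preserving homeomorphism exactly on compact sets. In these dimensions, neither layerwise invertibility nor the absence of padding restricts the class of representable maps. The optimal depth, and the regularity that the layers can inherit from the target, remain to be determined.

# Appendices

## A Cited facts and elementary tools

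**Fact 1 (Disc theorem [22, 23]).** *Let $d\neq4$. An orientation-preserving continuous injection $\mathbb R^d\to\mathbb R^d$ agrees on any closed ball with a compactly supported homeomorphism.*

**Fact 2 (Smoothing [24, 25, 26]).** *Let $d\ne4$. A compactly supported homeomorphism of $\mathbb R^d$ is a locally uniform limit of smooth diffeomorphisms of $\mathbb R^d$.*

For $d\ge5$, this is [26, Lemma 2], whose isotopy hypothesis holds by Alexander's trick.

**Fact 3 (Fragmentation [27, proof of Corollary 1.3], [28, Section 2]).** *Let $U_0,\dots,U_d$ be an open cover of $\mathbb T^d$. Every homeomorphism sufficiently close to the identity equals $h_d\circ\cdots\circ h_0$, where $h_q$ is a homeomorphism supported in $U_q$.*

**Fact 4 (Pettis [29, Theorems 9.9 and 21.6]).** *Let $A$ be a non-meager subset of a Polish group. If $A$ is a continuous image of a Polish space, then $A^{-1}A$ contains a neighborhood of the identity.*

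We often write composition as juxtaposition. The letter $\chi$ denotes a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ near the origin unless stated otherwise. A *shear* is a map $x_i\mapsto x_i+v(x')$. A quarter turn of a coordinate plane is a composition of three linear shears.

**Lemma 1.** *In the following, all maps are smooth.*

(a) *If $g-\mathrm{Id}$ has compact support in $\mathbb R^n$ and $\sup\|Dg-I\|<1$, then $g$ is a composition of $n$ single-coordinate maps. They depend smoothly on any parameters on which $g$ does.*

(b) *If a single-coordinate map sends a compact subset $C$ of an open box $Q$ into $Q$, then it agrees on $C$ with one supported in $Q$.*

(c) *Let $g$ be along $i$, and let $\beta_1,\dots,\beta_m\ge0$ be functions of $x'$ with sum $1$ on $\operatorname{supp}g$. Then $g=g_m\cdots g_1$, where $g_k$ is along $i$ and supported in $\operatorname{supp}g\cap\operatorname{supp}\beta_k$. If $g$ is the identity near a discrete family of hyperplanes $x_i=\mathrm{const}$, the $\beta_k$ may be chosen separately in each slab between them.*

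(d) *For $\rho>0$ and $a\in[d]$, put $T_a=\rho(\mathbb Z+a/d)$. The sets $\Omega_a=(\mathbb R\setminus T_a)^{d-1}$ cover $\mathbb R^{d-1}$.*

*Proof.* (a) Following [3], let $G_k$ take its first $k$ components from $g$ and the others from $\mathrm{Id}$. It is a diffeomorphism because $\sup\|DG_k-I\|<1$, and $G_kG_{k-1}^{-1}$ is along $k$.

(b) Cut off the time-dependent vector field that generates the straight-line isotopy from the identity.

(c) Take $g_k=G_kG_{k-1}^{-1}$ with $G_k=\mathrm{Id}+(\beta_1+\dots+\beta_k)(g-\mathrm{Id})$.

(d) The $d$ sets $T_a$ are disjoint, and a point has only $d-1$ coordinates. ∎

## B Proof of Proposition 1: Bounded factorization of diffeomorphisms

In this appendix $d\ge3$ and all maps are smooth. For a diffeomorphism $f$ of $\mathbb R^d$, let $\ell(f)$ be the least number of single-coordinate maps whose composition is $f$. For a compact set $C$, define $\ell(f|C)$ in the same way, requiring equality only near $C$.

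### B.1 From compact sets to segments

**Lemma 2.** *Let $f$ be a diffeomorphism, $B$ a compact box, and $j\in[d]$. For all sufficiently small $\rho$ the following holds. If $P$ is along $j$, is supported in $B$, and is the identity near the hyperplanes $x_j\in c+\rho\mathbb Z$ for some $c$, then $\ell(fPf^{-1})\le4d^2$.*

*Proof.* Let $\xi=f_*e_j$. Cover $f(B)$ by bounded open sets $O_1,\dots,O_d$ with $\xi_k\ne0$ on $\overline{O_k}$. For each $k$, choose a compactly supported vector field $\zeta$ with $\zeta_k=0$ and $e_k+\zeta=\xi/\xi_k$ on $O_k$. Let $\Phi^t$ be the flow of $e_k+\zeta$. For a smooth function $s:\mathbb R\to\mathbb R$, put
$$Z(x)=\Phi^{s(x_k)-x_k}(x)+(x_k-s(x_k))e_k .$$
This map preserves $x_k$. If $\sup_t|s(t)-t|$ is small, it is $C^1$-close to the identity on each hyperplane $x_k=\mathrm{const}$, so $\ell(Z)\le d-1$ by Lemma 1(a). In a slab where $s(x_k)$ is constant, $Z$ sends the orbits of $\Phi$ to lines parallel to $e_k$.

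Take two such functions $s$ whose open intervals of constancy cover $\mathbb R$. We obtain $2d$ open sets $O$ covering $f(B)$, each with a map $Z$ that sends every connected integral curve of $\xi$ in $O$ into a line of one fixed coordinate direction.

Choose a partition of unity near $B$ with compact supports in the sets $f^{-1}(O)$. The map $P$ preserves the segments of length $\rho$, parallel to $e_j$, between consecutive hyperplanes. Evaluate the partition at the midpoints of these segments and apply Lemma 1(c). For small $\rho$, this writes $P$ as a composition of $2d$ maps $P'$, each acting only on segments contained in one set $f^{-1}(O)$. Then $ZfP'f^{-1}Z^{-1}$ is a single-coordinate map. The total is at most $2d(2d-1)$. ∎

A *comb along $i$* is a set $\{x:x_i\in[a,b],\ x'\in F\}$ with $F$ finite.

**Lemma 3.** *Suppose that $\ell(f|\Lambda)\le m$ whenever $\Lambda$ is a comb along some $i<d$ or a segment of the $x_d$-axis. Then $\ell(f|K)=O(d^5+d^2m)$ for every compact $K$.*

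*Proof.* Let $S$ be compactly supported and along $i<d$. We first bound $\ell(fSf^{-1})$. Fix a box $B$ whose interior contains $\operatorname{supp}S$, and take $\rho$ small. By Lemma 1(c,d), $S$ is a composition of $d$ maps $S_a$, compactly supported in $\{x'\in\Omega_a\}$.

The support of $S_a$ lies in finitely many tubes of width $\rho$. Their central segments form a comb, and some $A$ with $\ell(A)\le m$ equals $f$ on a neighborhood $V$ of this comb. For each $j\ne i$, take an activation along $j$ that is the identity near $T_a$ and squeezes most of each interval of $\mathbb R\setminus T_a$ towards its midpoint. Cut it off outside a box containing the tubes to get a map $P_j$ to which Lemma 2 applies.

With enough squeezing, $P=\prod_{j\ne i}P_j$ sends $\operatorname{supp}S_a$ into $V$. Since $P$ is coordinate-wise on the tubes, $S'=PS_aP^{-1}$ is along $i$. It is supported in $V$, so
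$$fS_af^{-1}=(fPf^{-1})^{-1}\,AS'A^{-1}\,(fPf^{-1}).$$
Hence $\ell(fSf^{-1})\le d(8d^3+2m+1)$.

Now let $A_0$, with $\ell(A_0)\le m$, equal $f$ on a neighborhood $V_0$ of a long segment of the $x_d$-axis. Choose compactly supported maps $S_i$ along $i$ such that $S=S_{d-1}\cdots S_1$ sends $K$ into $V_0$. Then $f=(fSf^{-1})^{-1}A_0S$ near $K$, and the bound follows. ∎

### B.2 Diffeomorphisms near an axis

**Lemma 4.** *Let $f$ preserve orientation and send an open segment $I$ of the $x_d$-axis into that axis. Then $\ell(f|\Lambda)=O(d^2)$ for every compact $\Lambda\subset I$.*

*Proof.* After composing with an activation, and with a half turn if necessary, we may assume that $f$ fixes pointwise a compact segment whose interior contains $\Lambda$. Along this segment,
$$Df(0,t)=\begin{pmatrix}M(t)&0\\ b(t)&1\end{pmatrix},\qquad \det M(t)>0 .$$
It suffices to find $A$ with $\ell(A)=O(d^2)$ that fixes the segment and approximates this derivative arbitrarily well. Indeed, put $e=A^{-1}f$. The map $\mathrm{Id}+\chi(x_d)\chi(x'/\delta)(e-\mathrm{Id})$, where the first cutoff is supported in the segment and equals $1$ near $\Lambda$, satisfies Lemma 1(a) for small $\delta$.

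The row $b$ can be corrected at the end by precomposing with one map $x_d\mapsto x_d+\chi(x'/\delta)\,\tilde b(x_d)\cdot x'$. So we need only approximate $M$. Apply Givens elimination to $M(t)$. Before each step, perturb the two entries involved so that they never vanish together, which is possible for a path in the plane. This approximates $M(t)$ by a product of $O(d^2)$ smooth paths of rotations in coordinate planes and a path $T(t)$ of triangular matrices with positive diagonal. The map $(T(x_d)x',x_d)$ has $\ell\le d-1$.

A smooth angle function on a segment is a difference of two functions with positive derivative. Conjugating by activations, we are reduced to the rotation by the angle $2t$ on an arbitrary segment.

Use coordinates $(w,z)\in\mathbb C\times\mathbb R$ for the rotation plane and the axis. Put $c(z)=e^{(\lambda+\mathrm i)z}$ with $\lambda>0$, and
$$G(w,z)=\big(w+c(z),\ z-\lambda^{-1}\log|w+c(z)|\big).$$
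Near the segment, $G$ is a composition of three shears. It sends the segment to a spiral in the plane $z=0$. Let $\iota(w,z)=(w,-z)$ and $\iota'(w,z)=(-\bar w,z)$. Then $G^{-1}\iota G$ fixes the segment. Writing $\omega=\delta w/c(t)$, we have
$$DG(0,t)(\delta w,\delta z)=\big(c(t)(\omega+(\lambda+\mathrm i)\delta z),\ -\lambda^{-1}\operatorname{Re}\omega\big).$$
Therefore the derivative of $G^{-1}\iota G$ sends $\omega$ to $-\bar\omega-2\mathrm i\lambda^{-1}\operatorname{Re}\omega$. It follows that the block $M(t)$ of $G^{-1}\iota G\iota'$ is within $2/\lambda$ of multiplication by $e^{2\mathrm it}$. Finally,
$$G^{-1}\iota G\iota'=G^{-1}(\iota G\iota)(\iota\iota')$$
is a composition of twelve shears near the segment, since $\iota\iota'$ is a half turn. Let $\lambda\to\infty$. ∎

### B.3 Straightening arcs

Call a compact embedded arc *$k$-straight* if some $A$ with $\ell(A)\le k$ sends it into the $x_d$-axis. Suppose that $f$ preserves orientation, that $\gamma$ and $f(\gamma)$ are $k$-straight, and that $\Lambda$ is a compact subset of the interior of $\gamma$. Lemma 4 then gives
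$$\ell(f|\Lambda)\le2k+O(d^2).\tag{1}$$

**Lemma 5.** *Every embedded arc $\gamma:[0,1]\to\mathbb R^d$ is $O(d)$-straight.*

*Proof. Monotone arcs.* Suppose that some $x_i$ is nondecreasing along $\gamma$. Choose a compactly supported function $\zeta$ with $\zeta(\gamma(t))=t$. For small $\varepsilon>0$, the map $x_i\mapsto x_i+\varepsilon\zeta(x)$ turns $\gamma$ into a smooth graph over the $x_i$-axis. Then $d-1$ shears and at most one quarter turn straighten it.

*The case $d\ge4$.* The directions of chords and tangents of $\gamma$ form a null set in $S^{d-1}$. After a linear map close to the identity, which costs $d$ factors, the projection along $e_d$ therefore embeds $\gamma$. One shear then makes $x_d=t$ along the arc.

*The case $d=3$.* Write the coordinates as $(x,y,z)$. A comb along $x$ or $y$ lies in the interior of an arc on which $z$ is nondecreasing, and so does a vertical segment. By (1) and Lemma 3, there is an absolute constant $N_0$ such that
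$$\ell(g|K)\le N_0\quad\text{for all compact }K\tag{2}$$
whenever $g$ preserves orientation and the coordinate $z$. By symmetry, $z$ may be replaced by any other coordinate.

We next make $\gamma$ wind monotonically around the $y$-axis. After a $C^1$-small diffeomorphism, we may assume that its projection to the $(x,y)$-plane is an immersion with finitely many double points, and that $y(t)$ is not constant on any interval. Call the parameters of double points *crossings*.

Between any two consecutive crossings choose two parameters, with all the chosen values of $y$ distinct. A shear $x\mapsto x+v(y)$ gives $x(t)$ opposite signs at the two parameters of each pair. Adding a small generic constant to $v$ makes the zeros of $x(t)$ simple and distinct from the crossings and endpoints.

Each component of $\{t:x(t)\neq0\}$ now contains at most one crossing. Hence there is a smooth $\vartheta$ with $\vartheta'>0$ such that $\cos\vartheta(t)$ and $x(t)$ have the same sign, and $\tan\vartheta=z/x$ at the crossings. The function $r=x/\cos\vartheta$ is smooth and positive. Deform $z(t)$ linearly to $r(t)\sin\vartheta(t)$. The heights at the crossings do not change, so the arcs stay embedded. Extending their velocity to a compactly supported vertical field realizes this deformation by one single-coordinate map.

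Parametrize the new arc by its angle $s\in[s_0,s_1]$, and let $p(s)=(r,y)\in(0,\infty)\times\mathbb R$ be its other cylindrical coordinates. Embeddedness means that $p(s)\ne p(s+2\pi n)$ for integers $n\ne0$. We extend $p$ to $[s_0,\infty)$ keeping this property. During a very short time after $s_1$, the points $p(s-2\pi n)$, $n\ge1$, stay in finitely many small discs away from $p(s_1)$. In this time, travel around those discs to a point whose $y$-coordinate exceeds all earlier values. From then on, keep $y$ strictly increasing.

For $u\ge0$, consider the arc with angle $s$ and coordinates $p(s+u)$, where $s\in[s_0,s_1]$. These arcs are embedded, and for some large $u=u_1$ the arc is monotone in $y$. Their velocity is tangent to the half-planes of constant angle. It therefore extends to an angle-preserving isotopy $\Phi_u$, compactly supported away from the $y$-axis.

Take a partition of unity on the circle subordinate to the four coordinate half-circles, with partial sums $0=\lambda_0\le\dots\le\lambda_4=1$. Let $G_k$ act as $\Phi_{u_1\lambda_k(s)}$ on the half-plane of angle $s$. Each $G_kG_{k-1}^{-1}$ is compactly supported in one of the half-spaces $\pm x>0$, $\pm z>0$. In the first two cases it preserves $z/|x|$. Conjugation by a single-coordinate map that equals $z\mapsto z/|x|$ on its support thus makes it preserve $z$. The other cases are symmetric. By (2), $\ell(\Phi_{u_1}|K)\le4(N_0+2)$ for all compact $K$, and we are reduced to a monotone arc. ∎

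*Proof of Proposition 1.* Every comb lies in the interior of an arc. By Lemma 5 and (1), Lemma 3 applies with $m=O(d^2)$. ∎

## C Proof of Proposition 2: Approximation in a small cube

### C.1 From homeomorphisms to single-coordinate maps

We use the following identity twice. Suppose that the sets $g^k(\operatorname{supp}h)$, $k\ge0$, are disjoint and converge to a point. Then $C=\prod_{k\ge0}g^khg^{-k}$ is a homeomorphism, and
$$CgC^{-1}=hg .\tag{3}$$

**Lemma 6.** *Let $d=3$ or $d\ge5$, and let $Q$ be an open cube. A homeomorphism $h$ supported in $Q$ is a uniform limit of compositions of $O(d^5)$ smooth single-coordinate maps supported in $Q$.*

*Proof.* Take a strongly contracting homothety centered at a point of $Q\setminus\operatorname{supp}h$. By Lemma 1(b), it agrees with a composition $g$ of $d$ smooth single-coordinate maps supported in $Q$ on a box containing the center and $\operatorname{supp}h$. Then (3) holds, with $C$ supported in $Q$.

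Let $C_n\to C$ be as in Fact 2. For large $n$, the map $C_n$ preserves orientation, and both $\operatorname{supp}g$ and $C_n(\operatorname{supp}g)$ lie in a fixed compact cube $Q'\subset Q$. Moreover, $C_ngC_n^{-1}g^{-1}\to h$ uniformly.

By Proposition 1 and Lemma 1(b), $C_n$ agrees on $\operatorname{supp}g$ with a composition of $O(d^5)$ compactly supported single-coordinate maps. Conjugate these by a coordinate-wise diffeomorphism $\mathbb R^d\to Q$ that fixes $Q'$ pointwise, and extend them by the identity. Their composition $A_n$ still equals $C_n$ on $\operatorname{supp}g$. Hence $A_ngA_n^{-1}=C_ngC_n^{-1}$. ∎

### C.2 Single-coordinate maps supported in a slab

**Lemma 7.** *There is a pattern of length $O(d)$, with all letters along a coordinate $y$, that has the following property. Let $P\subset\mathbb R^{d-1}$ be an open cube, $J$ a bounded open interval, and $\eta>0$. Every smooth map $E(p,y)=(p,E_p(y))$ along $y$ that is supported in $P\times J$ is a uniform limit of compositions of words of this pattern. Their activations are supported in $J$. Their mild letters are supported in $P\times J$ and have size less than $\eta$.*

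*Proof. Step 1: Reduction to finitely many flows.* Choose compact intervals $I\subset\operatorname{int}J'$ and $J'\subset J$ with $\operatorname{supp}E\subset P\times I$. Let $g^t$ be a smooth flow on $\mathbb R$ whose only nontrivial orbit is $\operatorname{int}J'$ and such that $g=g^1$ moves $I$ off itself. Put
$$C_p=\prod_{k\ge0}g^kE_pg^{-k},\qquad g_p^t=C_pg^tC_p^{-1}.$$
Since the lengths of the intervals $g^k(I)$ tend to zero, $g^t_p(y)$ is jointly continuous in $(p,t,y)$. Let $\sigma:P\to[0,1]$ be a cutoff equal to $1$ wherever $E_p\ne\mathrm{Id}$. By (3),
$$E_p=g_p^{\sigma(p)}g^{-\sigma(p)}\qquad\text{for all }p.$$

Using Lemma 1(d), write $\sigma=\sum_c\sigma_c$, where $c$ ranges over finitely many cubes of the grids $\Omega_a$ and $\sigma_c\ge0$ is smooth and supported in $c$. Pick $p_c\in\operatorname{supp}\sigma_c$. For each $p$, at most $d$ terms are nonzero. Hence $\prod_cg_{p_c}^{\sigma_c(p)}$ tends uniformly to $g_p^{\sigma(p)}$ as the mesh tends to zero.

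Grouping the factors by grid, it suffices to approximate $d+1$ maps $G$ of the following form, each by a word of fixed pattern. There are cutoffs $\sigma_1,\dots,\sigma_k$ with disjoint supports in $P$, and continuous flows $\phi_1^t,\dots,\phi_k^t$ whose only nontrivial orbit is $\operatorname{int}J'$. We have $G_p=\phi_c^{\sigma_c(p)}$ on $\operatorname{supp}\sigma_c$, and $G_p=\mathrm{Id}$ elsewhere.

*Step 2: Selecting a flow by a small shift.* Let $J''\subset J$ be a compact interval with $J'\subset\operatorname{int}J''$, and fix $y_0\in J$. Let $\kappa$ be an activation supported in $J$ that sends $J''$ onto $I_0=[y_0,y_0+\delta]$. Put
$$D_p(y)=y+2\delta\,n(p)\chi(y),$$
where $n\in C_c^\infty(P)$ equals $c$ on $\operatorname{supp}\sigma_c$, and $\chi$ is supported in $J$ and equals $1$ near $y_0$. For small $\delta$, the size of $D$ is less than $\eta$, and $D_p$ translates $I_0$ onto $I_c=I_0+2c\delta$ when $p\in\operatorname{supp}\sigma_c$.

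Transport $\phi_c$ to $I_c$ by $y\mapsto\kappa(y)+2c\delta$. The copies together form a flow $\hat\phi^t$ with $k$ nontrivial orbits. Choose a smooth vector field $Y$ with the same oriented orbits and very small $C^2$-norm. Matching the time parameters on each orbit gives an activation $\lambda$, supported in $J$, with $\lambda\hat\phi^t\lambda^{-1}=\exp(tY)$. The map $D'_p=\exp\big(\sum_c\sigma_c(p)\,Y\big)$ has size less than $\eta$.

The composition $\kappa^{-1}D^{-1}\lambda^{-1}D'\lambda D\kappa$ equals $G$ on $P\times J''$. It is supported in $P\times J$ and preserves each component of $J\setminus J''$. Its distance from $G$ is therefore at most the length of $J\setminus J''$, which can be made arbitrarily small. ∎

### C.3 Making the activations small

*Proof of Proposition 2.* We may assume $\eta<\varepsilon_0$. Let $\chi$ be supported in $(-R,R)^d$ and equal to $1$ on $(-R/2,R/2)^d$. Choose $r<R/10$ so small that $5r\|\chi\|_{C^2}<\eta$.

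Apply Lemma 6 in $(-r,r)^d$, and insert identity maps so that the directions of the factors follow a fixed cyclic order. This gives $O(d^6)$ factors. It suffices to approximate each of them by words of a fixed pattern of length $O(d)$.

Let $U$ be such a factor, along the coordinate $z$, and let $y$ be the next coordinate in cyclic order. Put $A=10r$. For large $M$, let $S_M$ be the shear $y\mapsto y+z/(AM)$. Then $S_MUS_M^{-1}\to U$ uniformly as $M\to\infty$.

By Lemma 1(c), $U=U_1U_0$, where $U_a$ is supported in $\{My\in a/2+\mathbb Z+[-0.3,0.3]\}$. The map $\tilde U_a=S_MU_aS_M^{-1}$ preserves $z-AMy$ and all coordinates other than $y,z$. It is supported in the parts of the strips
$$My\in a/2+n+[-0.4,0.4],\qquad n\in\mathbb Z,$$
that lie in $(-2r,2r)^d$, and it preserves each strip.

Let $\zeta$ be smooth and $1$-periodic, with $|\zeta|\le\frac12$ and $\zeta(t)=t$ for $|t|\le0.45$. Define
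$$Z_a:\ z\mapsto z-A\chi(x)\,\zeta(My-a/2).$$
Its size is less than $\eta$ for every $M$. On the support of $\tilde U_a$ in each strip, the new $z$-coordinate is $z-AMy$ plus a constant. Hence $E_a=Z_a\tilde U_aZ_a^{-1}$ is a single-coordinate map along $y$.

The support of $E_a$ lies in $(-7r,7r)^d$ and in finitely many disjoint open slabs of width $1/M$. Apply Lemma 7 in each slab and merge the resulting words letter by letter. The mild letters still have size less than $\eta$, and the activations move points by at most $1/M$. Since
$$S_MUS_M^{-1}=Z_1^{-1}E_1Z_1\,Z_0^{-1}E_0Z_0,$$
letting $M\to\infty$ completes the proof. The inverses $Z_a^{-1}$ also have size less than $\eta$ after decreasing $r$ by an absolute factor. ∎

## D Proof of Proposition 3: Perturbations reach an open set

A *cycle* is a run of $d$ mild letters, one along each coordinate. The *core* is the pattern of Proposition 2. A *block* is a word on $\mathbb T^d$ with the following pattern, listed in order of application:
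$$\text{cycle},\ \text{cycle},\ \underbrace{\text{cycle},\ \text{core},\ \text{reversed cycle}}_{\text{working letters}},\ \text{cycle},\ \text{cycle}.$$
The *trajectory* of a point is the sequence of its images under the initial parts of a word. A smooth block is *split at* a finite set $F$ if each working letter agrees with an activation near each point at which a trajectory from $F$ enters it.

### D.1 Splitting a block at finitely many points

We need to split a block without creating new intersections between two given skeleta. We first solve the linear version of this problem. The Jacobian matrix of a letter along $i$ has positive diagonal and differs from the identity only in row $i$. Consider such matrices $A_1,\dots,A_m$ following the pattern of a block, with diagonal matrices for the activations. Fix all diagonal entries, and let $t$ be the vector of the remaining free entries.

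**Lemma 8.** *Let $d\ge3$, and let $V,W$ be coordinate subspaces of dimensions $k$ and $d-k$. Every connected component of*
$$\mathcal T=\{t:\ A_m\cdots A_1V\cap W=\{0\}\}$$
*contains a point at which all working matrices are diagonal.*

*Proof.* The cases $k=0$ and $k=d$ are trivial. Passing to the inverse word exchanges $V$ and $W$, keeps two cycles at each end, and changes $t$ linearly. So we may assume $1\le k\le d-2$.

First, the free entries of a single cycle $B_d\cdots B_1$ move any $k$-plane $V'$ submersively in the Grassmannian. To see this, number the coordinates in the order of the cycle and put $v_n=(B_{n-1}\cdots B_1)^{-1}e_n$. These vectors form a basis, because $v_n\in e_n+\operatorname{span}(e_1,\dots,e_{n-1})$. Pulled back to $V'$, the variations of $B_n$ give the tangent vectors
$$[v_n]\otimes\xi|_{V'}\in\operatorname{Hom}(V',\mathbb R^d/V'),\qquad \xi(v_n)=0 .$$
If $v_n\notin V'$, the restriction $\xi|_{V'}$ is arbitrary. Such $v_n$ span $\mathbb R^d/V'$, which proves the claim.

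Write $W=\{x:x_j=0\text{ for }j\in S\}$, where $|S|=k$. Then $\mathcal T=\{\Delta\ne0\}$, where $\Delta$ is the minor of $A_m\cdots A_1|_V$ with rows $S$. Consider the last letter along a coordinate of $S$, say $i$. It belongs to the final cycle, and later letters do not affect $\Delta$. Let $t''$ be its free entries, $t'$ all other free entries, and $V'(t')$ the plane that enters it. Then
$$\Delta=\alpha(t')+\beta(t')\cdot t'' .$$
The components of $\beta$ include, up to sign, all minors of $V'$ with rows $(S\setminus\{i\})\cup\{j\}$, $j\notin S$. Thus $\beta$ can vanish only in two cases:

- the coordinates in $S\setminus\{i\}$ are linearly dependent on $V'$;
- the coordinates other than $x_i$ fail to span the dual of $V'$.

These are rank conditions on a $(k-1)\times k$ and a $(d-1)\times k$ matrix. Each defines a closed subvariety of codimension at least two in the Grassmannian.

By the claim applied to the penultimate cycle, the parameters $t'$ that avoid both conditions form a connected, dense, open set. Over this set, $\{\Delta>0\}$ has open half-spaces as fibers. Hence $\{\Delta>0\}$ is connected, and the same holds for $\{\Delta<0\}$. Finally, if the free working entries are set to zero, the penultimate cycle can still make $\beta\ne0$. Then $t''$ can give $\Delta$ either sign. ∎

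Let $\Sigma$ and $\Gamma$ be finite unions of translated coordinate subtori of $\mathbb T^d$, of dimensions $k$ and $d-k$. Call a diffeomorphism $B$ *transversal* if, for each $p\in\Sigma\cap B^{-1}(\Gamma)$, the points $p$ and $B(p)$ lie on just one subtorus of $\Sigma$ and $\Gamma$ respectively, and $B(\Sigma)$ meets $\Gamma$ transversally at $B(p)$. The set $\Sigma\cap B^{-1}(\Gamma)$ is then finite.

**Lemma 9.** *Let a smooth block have a transversal composition $B$, and put $F=\Sigma\cap B^{-1}(\Gamma)$. Every neighborhood of the block contains a smooth block that is split at $F$ and whose composition $\tilde B$ satisfies $\Sigma\cap\tilde B^{-1}(\Gamma)=F$.*

*Proof.* We treat the points $p\in F$ one at a time. The Jacobians along the trajectory of $p$ give a point $t\in\mathcal T$ as in Lemma 8. Consider a mild letter $x_i\mapsto x_i+v(x)$, and use input coordinates centered at the point where the trajectory enters it. Add to $v$ a function
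$$\chi(x_i/\rho_0)\,\chi(x'/\rho)\,u(x),\qquad\rho\le\rho_0,\tag{4}$$
where $u$ is smooth and vanishes when $x'=0$. Take $\rho_0$ small enough that the other trajectories from $F$ miss the support. For fixed $\rho_0$, the size of this perturbation tends to zero as $\rho\to0$. The trajectory of $p$ does not change.

We claim that there is $c(t)>0$, bounded below on compact subsets of $\mathcal T$, with the following property. If the gradient of (4) is at most $c(t)$, then for small $\rho$ the composition stays transversal and $F$ is unchanged.

Near $B(p)$, the set $\Gamma$ is given by fixing $k$ coordinates. Consider these coordinates of the perturbed composition as a function on a small ball about $p$ in $\Sigma$. If $c(t)$, the ball, and $\rho$ are small, its derivative stays close to the invertible matrix determined by $t$. So it is injective on the ball, and $p$ is the only intersection there. On fixed neighborhoods of the other points of $F$, nothing changes. The rest of $\Sigma$ is compact and its image has positive distance from $\Gamma$. This proves the claim.

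Choosing $u=a\cdot x'$ in (4) adds $a$ to the free entries of the letter. The gradient is at most a fixed multiple of $|a|$. By Lemma 8, there is a path in $\mathcal T$ from $t$ to a point where all working matrices are diagonal. Since $\mathcal T$ is open, we can follow this path by finitely many such steps, changing one letter at a time.

Each working mild letter now satisfies $\partial_{x'}v(0)=0$. Apply (4) once more with $u(x)=v(0,x_i)-v(x',x_i)$. The gradient is bounded by a constant times $\rho_0$, so the claim applies for small $\rho_0$. The new letter is an activation near the trajectory. There are finitely many perturbations in total, and each can have arbitrarily small size. ∎

### D.2 Absorbing a correction

**Lemma 10.** *Let a smooth block with composition $B$ be split at $F$, and let $\mathcal N$ be an open neighborhood of the block. There is an open set $O\supset F$ such that, for every homeomorphism $h$ supported in $O$, the map $Bh$ is a uniform limit of compositions of blocks in $\mathcal N$.*

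*Proof.* We first describe how to insert a word. Let $L_1,\dots,L_m$ be consecutive working letters, and put $\Lambda_n=L_n\cdots L_1$. Suppose that a trajectory enters $L_1$ at $p$ and that every $\Lambda_n$ is coordinate-wise on a closed cube $Q_p$ centered at $p$.

Let $w_1,\dots,w_m$ be a word of the same pattern, with mild letters supported in $Q_p$ and activations supported in the sides of $Q_p$. Conjugate $w_n$ by the coordinate-wise map $\Lambda_{n-1}|_{Q_p}$. This gives a map $\hat w_n$ along the same coordinate, supported in the box $\Lambda_{n-1}(Q_p)$ or, for an activation, in one of its sides. Replacing each $L_n$ by $L_n\hat w_n$ changes the composition on $Q_p$ to
$$\Lambda_m\,w_m\cdots w_1 .\tag{5}$$
By the chain rule, the new word is arbitrarily close to the old one if the mild $w_n$ have small size and the activations are close to the identity. Only derivatives in the direction of each letter occur here, because the conjugating maps are coordinate-wise.

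*Step 1: Separate the coordinates.* For each point of $F$, insert $d$ small cut-off translations into the first working cycle and their inverses into the reversed cycle. This changes neither $B$ nor the letters of the core. It moves the points $p$ at which the trajectories enter the core by arbitrary independent small vectors.

From now on, $\Lambda_n$ refers to the core. For a generic choice of these vectors, the points $\Lambda_n(p)$ have pairwise distinct $i$-th coordinates, for every $n$ and $i$. Choose $R$ so small that all $\Lambda_n$ are coordinate-wise on $Q_p=p+[-R,R]^d$ and the $i$-th sides of the boxes $\Lambda_n(Q_p)$ are pairwise disjoint.

*Step 2: Insert the correction.* Choose $\eta$ small enough that the insertions below stay in $\mathcal N$, and take $r$ from Proposition 2. Let $O$ be the preimage of $\bigcup_p\big(p+(-r,r)^d\big)$ under the letters preceding the core. After conjugation by these letters, $h$ becomes a product of homeomorphisms $h_p$, each supported in one small cube. For every $p$, insert into the core the words that Proposition 2 provides for $h_p$.

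By the disjointness of the sides, the letters inserted for one point do not act on the boxes of another. By (5), the new core therefore tends to $\Lambda_mh_p$ on $Q_p$. Each new letter maps $\Lambda_{n-1}(Q_p)$ onto $\Lambda_n(Q_p)$, so a trajectory starting outside all $Q_p$ stays outside all these boxes. It is affected only by the inserted activations, which tend to the identity. Hence the new core tends uniformly to $\Lambda_m$ outside the cubes. ∎

### D.3 Covering the torus

*Proof of Proposition 3.* The pattern consists of $d+1$ blocks, with $d$ activations, one along each coordinate, between consecutive blocks. Choose a smooth word in $\mathcal U$, with composition
$$B_d\,\Theta_{d-1}\,B_{d-1}\cdots\Theta_0\,B_0 .$$
Shrinking $\mathcal U$, we may assume that it is a product of open neighborhoods of the blocks and of the coordinate-wise maps $\Theta_q$. Fix a large integer $n$, and use the maximum metric on $\mathbb T^d$.

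*Step 1: Choose grids.* Put $\Sigma_0=\mathbb T^d$. For $q=0,\dots,d$, we choose $b_q\in\mathbb T^d$ and call $b_{q,i}+\frac1n\mathbb Z$ the *$q$-th grid* in coordinate $i$. Define
$$\Gamma_q=\{x:\text{at least }d-q\text{ coordinates of }x\text{ lie on the }q\text{-th grid}\}$$
and, for $q<d$,
$$\Sigma_{q+1}=\Theta_q\big(\{x:\text{at least }q+1\text{ coordinates of }x\text{ are midpoints of the }q\text{-th grid}\}\big).$$
The sets $\Sigma_q$ and $\Gamma_q$ are finite unions of translated coordinate subtori of dimensions $d-q$ and $q$. By Sard's theorem, we can choose $b_0,b_1,\dots$ successively so that each $B_q$ is transversal for $(\Sigma_q,\Gamma_q)$.

Apply Lemma 9 to each block, and denote the new composition again by $B_q$. Lemma 10 then provides open sets $O_q\supset\Sigma_q\cap B_q^{-1}(\Gamma_q)$.

*Step 2: Choose activations.* For small $\delta>0$, let $\theta_q$ be a coordinate-wise homeomorphism whose components fix the $q$-th grid and send every number at distance at least $\delta$ from the grid to within $\delta$ of a midpoint. It moves points by at most $1/n$. So for $n$ large, replacing $\Theta_q$ by $\Theta_q\theta_q$ keeps the word in $\mathcal U$, whatever $\delta$ is.

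Let $C\ge1$ be a Lipschitz constant for all $\Theta_q$. By compactness, we can take $\delta$ so small that
$$\operatorname{dist}(x,\Sigma_q)\le C\delta\ \text{ and }\ \operatorname{dist}(B_qx,\Gamma_q)\le\delta\quad\Longrightarrow\quad x\in O_q .\tag{6}$$
Let $P_q$ be the composition of all letters preceding block $q$ in the new word. We claim that the open sets $U_q=P_q^{-1}(O_q)$ cover $\mathbb T^d$.

Suppose that $x$ lies in none of them, and put $x_q=P_qx$. We show by induction that $\operatorname{dist}(x_q,\Sigma_q)\le C\delta$. This is trivial for $q=0$. If it holds for $q<d$, then (6) implies that fewer than $d-q$ coordinates of $B_qx_q$ are within $\delta$ of the grid. Hence at least $q+1$ coordinates of $\theta_qB_qx_q$ are within $\delta$ of midpoints, which proves the assertion for $q+1$. Since $\Gamma_d=\mathbb T^d$, (6) now gives $x_d\in O_d$, a contradiction.

*Step 3: Divide the correction.* Let $G$ be the composition of the new word. By Fact 3, every $h$ close to the identity is $h_d\cdots h_0$ with $h_q$ supported in $U_q$. The map $P_qh_qP_q^{-1}$ is supported in $O_q$. Replacing each $B_q$ by $B_qP_qh_qP_q^{-1}$ changes $G$ to $Gh$. By Lemma 10, each replacement is a limit of compositions of blocks in the prescribed neighborhood. Thus $Gh$ lies in the closure of $\Pi(\mathcal U)$ for all $h$ close to the identity. ∎

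## E Proof of Theorem 3: Superposition for mild maps

Put $n=d-1$, and write the map as $(x,y)\mapsto(x,y+e(x,y))$ with $x\in\mathbb R^n$. Fix a compact cube $X\subset\mathbb R^n$. We need Kolmogorov's inner functions [9] with an arbitrary number of terms, and we recall the argument of [16].

**Lemma 11.** *For every $m>n$, there are functions $\varphi_q(x)=\sum_{j=1}^n\varphi_{qj}(x_j)$, $q\in[m]$, where the $\varphi_{qj}$ are increasing homeomorphisms of $\mathbb R$, with the following property. For arbitrarily small $\rho$, there are finite families $\mathcal C_1,\dots,\mathcal C_m$ of closed boxes in $X$ with sides at most $\rho$ such that*

- *the intervals $\varphi_q(c)$, $c\in\mathcal C_q$, are pairwise disjoint for each $q$;*
- *each $x\in X$ is covered by all but at most $n$ of the families.*

*Proof.* Remove from $\mathbb R$ the open intervals of length $\rho/(2m)$ centered at $\rho(\mathbb Z+q/m)$. Let $\mathcal C_q$ consist of the products of the remaining intervals, intersected with $X$. Each coordinate of $x$ is removed for at most one $q$, which gives the second property.

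Consider the complete metric space of tuples $(\varphi_{qj})$ of continuous nondecreasing functions on the sides of $X$. For each $k$, the tuples having the first property for some $\rho<1/k$ form an open set. It is dense, since we can approximate by functions that take generic constant values on the remaining intervals. Strictly increasing tuples form a dense $G_\delta$ set. Choose a tuple in the intersection of all these sets, and extend its members to homeomorphisms of $\mathbb R$. ∎

*Proof of Theorem 3.* Consider tuples $v=(v_1,\dots,v_m)$ of continuous functions $v_q(a,y)$ that are $1$-periodic and $C^2$ in $y$. Put $|v|_k=\sum_q\sup|\partial_y^kv_q|$, and define
$$Y_1=y,\qquad Y_{q+1}=Y_q+v_q(\varphi_q(x),Y_q),\qquad r=y+e-Y_{m+1}.$$
We will make the residual $r$ tend to zero on $X\times\mathbb R$.

Suppose that $|v|_1\le\frac13$. Then $\frac23\le\partial_yY_q\le\frac32$ and $|\partial_y^2Y_q|\le C|v|_2$, where $C$ is absolute. In particular, $|\partial_yr|\le1$ and $|\partial_y^2r|\le\varepsilon_0+C|v|_2$. Choose boxes as in Lemma 11 and points $x_c\in c$. Define a correction $w$ by
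$$w_q(a,y)=\frac1m\,r\big(x_c,\,Y_q(x_c,\cdot)^{-1}(y)\big)\qquad\text{for }a\in\varphi_q(c),\ c\in\mathcal C_q .$$
Interpolate linearly in $a$ between these intervals, and extend constantly beyond them. The chain rule gives
$$|w|_0\le\sup|r|,\qquad|w|_2\le(L-1)(\varepsilon_0+|v|_2),\tag{7}$$
where $L\ge2$ is absolute. In particular, $L$ does not depend on $m$ or $\rho$. Now set
$$\theta=\frac1{4L},\qquad\kappa=\frac\theta8,\qquad m=\Big\lceil\frac{8n}\theta\Big\rceil,\qquad\varepsilon_0=\frac\kappa{4\sqrt L}.$$
Start with $v=0$, and repeatedly replace $v$ by $\tilde v=v+w$. We claim that, if $\rho$ is small enough at each step, then after $j$ steps
$$\sup|r|\le\theta^j\varepsilon_0,\qquad\varepsilon_0+|v|_2\le L^j\varepsilon_0,\qquad|v|_1\le(1-2^{-j})\kappa .\tag{8}$$

Assume (8) for $j$. The second bound for $j+1$ follows from (7). Landau's inequality $\|u'\|_\infty\le2\|u\|_\infty^{1/2}\|u''\|_\infty^{1/2}$ and the Cauchy–Schwarz inequality give
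$$|w|_1\le2\sqrt{|w|_0|w|_2}\le2\sqrt L\,2^{-j}\varepsilon_0=2^{-j-1}\kappa,$$
which proves the third bound. For the first bound, suppress the arguments $\varphi_k(x)$ and write
$$\tilde Y_{q+1}-Y_{q+1}=\sum_{k\le q}w_k(Y_k)+\sum_{k\le q}\big(\tilde v_k(\tilde Y_k)-\tilde v_k(Y_k)\big).$$
Since $|\tilde v|_1\le\kappa$, we get $\max_q|\tilde Y_q-Y_q|\le2\sup|r|$. The second sum is therefore at most $2\kappa\sup|r|$ in absolute value.

If $x$ is covered by $\mathcal C_k$, then $m\,w_k(Y_k)=r(x,y)+o(1)$ as $\rho\to0$, uniformly in $(x,y)$. At most $n$ indices $k$ are not of this kind. Consequently,
$$\sup|\tilde r|\le\Big(\frac{2n}m+2\kappa\Big)\sup|r|+o(1)\le\tfrac12\theta^{j+1}\varepsilon_0+o(1),$$
and (8) follows.

The tuples converge uniformly. The limit functions $v_q$ are continuous, bounded by $1$, and $1$-periodic and $\frac13$-Lipschitz in $y$. Their residual is zero. Thus, on $X\times\mathbb R$, the given map is the composition of the $m=O(d)$ maps $y\mapsto y+v_q(\varphi_q(x),y)$.

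To realize one of these maps, apply the activations $\varphi_{qj}$ and add the results into $x_1$. Then apply the gate $y\mapsto y+v_q(x_1,y)$ and undo the additions and activations. This takes $O(d)$ BCFs. Because $v_q$ is $\frac13$-Lipschitz in $y$, the inverse of this gate is again a gate. ∎

## F Proofs of the main theorems and their corollaries

### F.1 Exact universality

*Proof of Theorem 1.* Let $\mathcal W$ be as in Proposition 3. If $\Pi(\mathcal W)$ were covered by countably many closed nowhere dense sets, the preimage of one of them would have nonempty interior by Baire's theorem. This contradicts Proposition 3. By Fact 4, $\Pi(\mathcal W)^{-1}\Pi(\mathcal W)$ therefore contains a neighborhood of the identity in $\operatorname{Homeo}(\mathbb T^d)$.

Let $\iota:\mathbb R^d\to U_f$ be an orientation-preserving homeomorphism. Apply Fact 1 to $\iota$ and to $f\iota$ on a ball containing $\iota^{-1}(K)$, obtaining $h_1$ and $h_2$. Then $h=h_2h_1^{-1}$ is compactly supported and equals $f$ on $K$.

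Conjugating by a homothety, which costs $2d$ activations, we may assume that $K\cup\operatorname{supp}h$ lies in an arbitrarily small cube. The periodic extension of $h$ then defines a homeomorphism of $\mathbb T^d$ close to the identity, so it equals $\Pi(u)^{-1}\Pi(w)$ for some $u,w\in\mathcal W$.

Lift the letters to $\mathbb R^d$. Two lifts of a homeomorphism differ by an integer translation, which costs $d$ activations. Thus $f$ is, on $K$, a composition of $O(d^8)$ activations, periodic mild maps, and their inverses. Apply Theorem 3 to each mild map or inverse, on the compact image of $K$ that enters it. ∎

*Proof of Corollary 1.* The set $\mathcal V$ is compact and convex in $C(\mathbb R/\mathbb Z)$. By [30], there is a continuous map from a one-dimensional metrizable compactum onto the Hilbert cube through which every path lifts. Embed $\mathcal V$ in the Hilbert cube and restrict this map to the preimage $M$ of $\mathcal V$. We obtain $\pi:M\to\mathcal V$ with the same lifting property.

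Since $\dim M\le1$, we may embed $M$ in $\mathbb R^3$. Dugundji's theorem extends $\pi$ to a continuous map $\mathbb R^3\to\mathcal V$. Put $\tau(y,\theta)=y+\pi(\theta)(y)$. Each gate in Theorem 1 is used only for $x_j$ in a compact interval. On that interval, lift the path $a\mapsto v(a,\cdot)$ to a path $\theta$, and extend $\theta$ continuously to $\mathbb R$. ∎

*Proof of Corollary 2.* By [10], some homeomorphism of the cube that fixes its boundary pointwise sends $\mu$ to $\nu$. Extend it by the identity and apply Theorem 1. ∎

### F.2 The exceptional dimensions

*Proof of Theorem 2.* Theorem 1 gives (A) ⇒ (B), and (B) ⇒ (C) is immediate. We show that (C) fails for $d=2$ and $d=4$.

*The case $d=2$.* Identify $\mathbb R^2$ with $\mathbb C$. If $s$ is a single-coordinate map and $p\ne q$, then $s(p)-s(q)$ is not a negative multiple of $p-q$. The angle between these vectors is thus a continuous function with values in $(-\pi,\pi)$. An invertible linear map also sends a path of nonzero vectors with bounded continuous argument to another such path.

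Hence, for every finite composition $g$ as in (C), a continuous argument of $g(t)-g(0)$ is bounded for $t\in(0,1]$. This fails for the homeomorphism $f(w)=we^{\mathrm i\log|w|}$, $f(0)=0$.

*The case $d=4$.* There is an open set $E\subset\mathbb R^4$ that is homeomorphic but not diffeomorphic to $\mathbb R^4$ [31]. Let $f:\mathbb R^4\to E$ be an orientation-preserving homeomorphism, and let $B_n$ be the closed ball of radius $n$.

Suppose that $f$ is, on each $B_n$, a uniform limit of smooth diffeomorphisms. By a degree argument, a close approximation $g_n$ on $B_{2n}$ satisfies
$$f(B_{2n-1})\subset\operatorname{int}g_n(B_{2n}),\qquad g_n(B_{2n})\subset f(B_{2n+1}).$$
Then $E$ is a union of smooth closed balls, each contained in the interior of the next. By the smooth disc theorem [32], $E$ is diffeomorphic to $\mathbb R^4$, a contradiction.

On the other hand, a single-coordinate map $x_i\mapsto u(x)$ is a locally uniform limit of smooth diffeomorphisms: mollify $u$ and add $\varepsilon x_i$. The same holds for planar maps, by Facts 1 and 2 in dimension two. This property is preserved under composition. So on some $B_n$, the map $f$ is not a finite composition of single-coordinate, affine and planar maps.

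Finally, BCFs and coordinate reflections are planar. The positive statement about planar maps therefore follows from Theorem 1 for $d\notin\{2,4\}$, and from Fact 1 for $d=2$. ∎
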